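# On the Duality Gap of Scheduling Jobs with Randomly Perturbed Dates to Minimize the Maximum Lateness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimizing maximum lateness on a single machine with release dates is strongly NP-hard, yet random instances are usually easy. We study how much randomness is needed for this effect. Take any instance with $n$ jobs, keep its processing times, and add independent Laplace noise of scale $\sigma$ to every release date and every due date. Let $\sigma_0=\min\{p_{\max}^2/p_{\min},\,p_{\max}\sqrt n\}$. We prove that, with probability $1-O((\sigma_0\ln^7 n/\sigma)^{1/5})$, the optimal value equals the preemptive lower bound and an $O(n\log n)$ algorithm finds an optimal schedule. The dual problem of Lazarev, Pravdivets and Werner, applied to a suitable subset of the jobs, then has no duality gap. The scale $\sigma_0$ is essentially best possible: for every $\eta>0$, there are instances on which noise of scale at least $\sigma_0n^{-\eta}$ leaves a gap and, unless NP = RP, leaves the problem intractable. We also show that the algorithm is exact with high probability when the dates are independent and uniform on ranges of comparable length and the mean processing time is of order $p_{\max}$.

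**Keywords:** single-machine scheduling; maximum lateness; dual problem; preemptive bound; smoothed analysis

**MSC:** 90B35; 68Q25; 68Q87

## 1. Introduction

A set $N=\{1,\ldots,n\}$ of jobs is to be processed without preemption on one machine. Job $j$ has a release date $r_j$, a processing time $p_j>0$ and a due date $d_j$. If $C_j$ is its completion time, problem $1|r_j|L_{\max}$ asks for a schedule that minimizes

$$L_{\max}=\max_{j\in N}\{C_j-d_j\}.$$

We write $\mu^*$ for the optimal value.

The problem is NP-hard in the strong sense [1], even if all processing times are 2 or 3 [2]. Nevertheless, the branch and bound algorithms of McMahon and Florian [3] and Carlier [4] perform very well on random instances; see also [5, Section 3.6]. Lazarev, Pravdivets and Werner [6] based such an algorithm on a polynomially solvable dual problem. Most of their random instances needed little branching, a few needed a great deal, and they left the explanation open. This raises the question of when a simple dual bound is already exact, and how fragile the instances with a duality gap are.

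We show that the answer is governed by the quantity

$$\sigma_0=\min\Big\{\frac{p_{\max}^2}{p_{\min}},\ p_{\max}\sqrt n\Big\},\tag{1}$$

where $p_{\max}$ and $p_{\min}$ are the largest and the smallest processing time.

- Perturb all release dates and due dates of an *arbitrary* instance by independent Laplace noise of scale $\sigma\gg\sigma_0\ln^7n$. With high probability, $\mu^*$ equals the preemptive bound, and an $O(n\log n)$ algorithm attains it (Theorem 1). A similar statement holds for Gaussian noise. For processing times 2 and 3, noise of polylogarithmic size is thus enough, however long the planning horizon is.
- Neither term in (1) can be reduced by a factor $n^{\eta}$, for any fixed $\eta>0$. At such a noise level, there are instances for which both the gap and the hardness survive (Theorem 2).
- The same algorithm is exact with probability $1-O(n^{-1/4})$ if the release dates and due dates are independent and uniform on ranges of comparable length and the mean processing time is of order $p_{\max}$ (Theorem 3). This covers the usual uniform test instances at every machine load.

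Earlier guarantees for the problem are mostly of the worst-case type. The preemptive problem was solved in [7], and the case of equal processing times in [8]. Approximation algorithms and schemes were given in [9,10], and parameterized results for short time windows in [11]. The overview [12] describes further polynomial cases. It also reports optimality conditions that held for almost all of a very large number of random instances with two release dates and two due dates. The closest work in spirit is that of Vakhania [13,14], who confines the enumeration to the so-called emerging jobs and gives a probabilistic estimate for the enumeration in an approximation scheme. We know of no earlier theorem that gives exact solutions in polynomial time for random perturbations of arbitrary instances.

Probabilistic results exist for related problems. In [15], asymptotically optimal schedules were obtained for random instances of $1|r_j|\sum C_j$. In [16], branch and bound was shown to be polynomial with good probability for random binary programs with a fixed number of constraints. Perturbing an arbitrary instance is the smoothed analysis of Spielman and Teng [17]. For linear binary problems, Beier and Vöcking [18] showed that polynomial smoothed complexity is equivalent to randomized pseudo-polynomial solvability. For a strongly NP-hard problem one therefore expects very small noise to be useless, and the task is to find the level at which noise starts to help.

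Several known ideas enter our proofs. Keeping the machine idle for urgent jobs that have not yet arrived is the idea behind [8,9] and the look-ahead rule of [19]. Lemma 2 is an isolation argument of the kind used in [18,20], and Lemma 3 uses an identity of Margulis–Russo type [21]. Theorem 2 adapts the classical reduction from 3-Partition [22].

Section 2 presents the algorithm and identifies two configurations, one of which must occur whenever it fails. Section 3 shows that they are unlikely in perturbed instances. Section 4 contains the hardness result, and Section 5 treats uniform instances. Section 6 concludes.

## 2. The Dual Bound and a Sequencing Algorithm

Throughout, $n\ge3$ and $p=p_{\max}$. Dates are real numbers of either sign, and the machine is available from the first release date on. Running times count arithmetic operations and comparisons. For a nonempty set $S\subseteq N$, put

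$$r(S)=\min_{j\in S}r_j,\qquad d(S)=\max_{j\in S}d_j,\qquad P(S)=\sum_{j\in S}p_j,$$

$$h(S)=r(S)+P(S)-d(S),\qquad H=\max_{S}h(S).$$

It is well known that $H$ is the optimal value of the preemptive problem and that the preemptive earliest due date rule computes it in $O(n\log n)$ time [4,7].

The dual problem of [6], applied to the set $S$, minimizes the lateness of the last job over all schedules of $S$. Denote its value by $\nu(S)$. The last job cannot finish before $r(S)+P(S)$, and an optimal schedule of $N$ can be restricted to $S$. Hence $h(S)\le\nu(S)\le\mu^*$, and

$$H\le\max_S\nu(S)\le\mu^*.\tag{2}$$

A schedule with $L_{\max}=H$ is therefore optimal, and it proves that equality holds in (2).

We call a job $c$ *blocked at time $t$* if there is a number $b<d_c$ for which the set $J=\{j: r_j>t,\ d_j\le b\}$ is nonempty and

$$t+2p_c+P(J)>b+H.\tag{3}$$

We may always take $b=d(J)$, and we say that $J$ *blocks* $c$. The factor 2 ensures that a job uses at most half of the slack of the more urgent jobs that it delays.

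**Algorithm 1:** Earliest due date rule with waiting

1. Compute $H$ and set $t=r(N)$.
2. While unscheduled jobs remain, do one of the following.
   - (a) If no unscheduled job has $r_j\le t$, advance $t$ to the next release date.
   - (b) Otherwise, choose such a job $c$ with the smallest due date. If $c$ is blocked at time $t$, advance $t$ to the next release date. If it is not, start $c$ at time $t$ and increase $t$ by $p_c$.

Each pass through step 2 starts a job or reaches a new release date, so there are at most $2n$ passes. We keep the available jobs in a heap and the jobs with $r_j>t$ in a balanced tree ordered by due dates. A node stores the total processing time of its jobs and the maximum, over prefixes $J$ of its jobs, of $P(J)-d(J)$. A deletion or a test of (3) then takes $O(\log n)$ time. Algorithm 1 thus needs $O(n\log n)$ time on every instance.

The following two configurations will be called *obstacles*.

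**(A)** There are disjoint nonempty sets $S,S'$ with $h(S),h(S')>H-6p$ and $d(S)+H\le r(S')+2p$.

**(B)** There are nonempty sets $S,S'$ and a job $c\in S$ with $h(S),h(S')>H-6p_c$, $\ r_c<r(S')$ and $d(S')<d_c$.

In (A), two nearly critical sets follow one another. In (B), a job of one nearly critical set has a time window that encloses another such set. It is important that the tolerance in (B) is proportional to $p_c$ rather than $p$.

**Lemma 1.** *If an instance has no obstacle, then Algorithm 1 constructs a schedule with $L_{\max}=H$. If moreover $p_{\min}\ge1$, then the algorithm also attains the preemptive bound of the instance obtained by rounding all dates up to integers.*

**Proof.** Call job $j$ *late* if $C_j>d_j+H$, and suppose that the algorithm produces a late job. Let $k$ be a late job with the smallest due date. Put $b=d_k$, and call the jobs with $d_j\le b$ *urgent*.

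Consider the union of the intervals $[r_j,C_j)$ over all urgent jobs. Let $a$ be the left end of its component containing $[r_k,C_k)$. Then $a$ is the release date of an urgent job, and every urgent job with $C_j>a$ has $r_j\ge a$. The set $S=\{j:r_j\ge a,\ d_j\le b\}$ has $r(S)=a$ and $d(S)=b$.

At each decision time in $[a,C_k)$, a job of $S$ is available, so the chosen job belongs to $S$. During this interval, the machine can therefore do only three things:

- finish, during an initial period of length $o\ge0$, a non-urgent job $i$ started before $a$;
- process jobs of $S$;
- wait, for a total time $I$, because a job of $S$ is blocked.

A waiting period that begins before $a$ ends by time $a$, since $a$ is a release date. We obtain $b+H<C_k\le a+o+P(S)+I$. With $s=H-h(S)\ge0$, this reads $s<o+I$.

If $o>0$, job $i$ was not blocked at its starting time $a+o-p_i<a$. As $b<d_i$, we get $a+o+p_i+P(S)\le b+H$, that is, $s\ge o+p_i\ge2o$. In all cases,

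$$0\le s/2\le s-o<I.\tag{4}$$

So the machine waits in $[a,C_k)$. Let the first waiting period begin at time $t$, with a job $c\in S$ blocked by a set $S'$. Then $r_c\le t<r(S')$ and $d(S')<d_c\le b$, and (3) gives $h(S')>H-2p_c$.

By the choice of $k$, no job of $S'$ is late. All these jobs are thus processed in $[t,t']$, where $t'=d(S')+H$. By (3), the machine is idle for less than $2p_c$ time units in $[t,t']$. There are two cases.

(1) The machine does not wait in $[t',C_k)$. Then $I<2p_c$, and (4) gives $h(S)>H-4p_c$. Thus (B) holds, even with $4p_c$ in place of $6p_c$.

(2) The machine waits at some moment $t''\in[t',C_k)$. Let $S''$ be the blocking set that caused this waiting period. The period ends at the next release date, so $r(S'')>t''\ge d(S')+H$. Moreover, $h(S'')>H-2p$. The sets $S'$ and $S''$ are disjoint because the jobs of $S'$ are complete by time $t'$. Thus (A) holds for $S',S''$, even with $2p$ in place of $6p$ and without the additive term $2p$.

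This proves the first claim. For the second, suppose that the algorithm fails on the rounded instance, so that one of these stronger configurations occurs there. Rounding changes every $h(S)$, and hence $H$, by less than 1. A strict inequality between rounded dates implies the same inequality between the original dates. Since $2\le2p_c\le2p$, the original instance has an obstacle. □

## 3. Randomly Perturbed Instances

A random variable is called *$\sigma$-smooth* if it has a positive density $f$ on $\mathbb R$ with

$$f(t+s)\le e^{|s|/\sigma}f(t)\quad\text{for all }s,t.$$

An instance is *$\sigma$-smooth* if its processing times are fixed and its $2n$ dates are independent and $\sigma$-smooth. Their distributions may all be different. The main example is an arbitrary instance whose dates are perturbed by independent Laplace noise with density $e^{-|t|/\sigma}/(2\sigma)$.

In this section, the instance is $\sigma$-smooth, $\Lambda=\ln n$, and all constants in $O(\cdot)$ are absolute. Let $f_j$ and $g_j$ be the densities of $r_j$ and $d_j$, and let $G_j$ be the distribution function of $d_j$. Translating a set by $s$ changes its probability under a $\sigma$-smooth law by a factor of at most $e^{|s|/\sigma}$. Since $G_j(t)\ge\int_0^\infty g_j(t)e^{-s/\sigma}ds$, and likewise for $r_j$, we also have

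$$g_j(t)\le G_j(t)/\sigma\le1/\sigma,\qquad f_j(t)\le1/\sigma.\tag{5}$$

For real $a,b$, put

$$N(a,b)=\{j:r_j\ge a,\ d_j\le b\},\qquad F(a,b)=a+P(N(a,b))-b,$$

with $F(a,b)=-\infty$ if $N(a,b)$ is empty. We have $F(r(S),d(S))\ge h(S)$, and $F(a,b)\le h(N(a,b))$ if $N(a,b)$ is nonempty. Hence $\max F=H$.

A set maximizing $h$ equals $N(r(S),d(S))$. Two different maximizers would therefore force one of finitely many nontrivial affine equations between the dates. So the maximizer $S^*$ is almost surely unique. We write $z^*=(a^*,b^*)=(r(S^*),d(S^*))$.

For $\Delta>0$, let

$$K_\Delta=\{(a,b):F(a,b)>H-\Delta\}.$$

This set is bounded. Let $Q_\Delta$ be the smallest closed axis-parallel rectangle containing it. The *width* of a rectangle is its side in the direction of $a$. Finally, put

$$\omega_j=\min\{1,p_j/\Delta\},\qquad \rho_\Delta(a,b)=\sum_{j\in N}\omega_j^2f_j(a)G_j(b).$$

The deterministic function $\rho_\Delta$ measures how strongly the work released near $a$ and due by $b$ fluctuates, on the scale $\Delta$. It satisfies

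$$\rho_\Delta\le n/\sigma,\qquad \rho_\Delta(a',b')\le e^{(|a-a'|+|b-b'|)/\sigma}\rho_\Delta(a,b).\tag{6}$$

We shall show that all nearly critical sets have their corners in a small rectangle, and then that no job causes (B) inside it. The first lemma deals with short critical sets.

**Lemma 2.** *Let $x,\Delta>0$.*

*(a) The probability that two different jobs satisfy $r_j-d_j\ge H-x$ is at most $x/\sigma$.*

*(b) The probability that $|S^*|=1$ and a side of $Q_\Delta$ exceeds $\Delta$ is at most $2\Delta/\sigma$.*

**Proof.** (a) The variables $Y_j=r_j-d_j$ are independent, $\sigma$-smooth and smaller than $H$. With $M_j=\max_{i\ne j}Y_i$, we have

$$\sum_j\Pr(Y_j>M_j+x)\ge e^{-x/\sigma}\sum_j\Pr(Y_j>M_j)\ge1-x/\sigma.$$

The events on the left are disjoint, and each of them excludes the event in (a).

(b) Let $\Gamma_j=h(\{j\})-\max_{S\ne\{j\}}h(S)$. Suppose that $\Gamma_j>0$, and replace $(r_j,d_j)$ by $(r_j+\Delta,d_j-\Delta)$. Then $h(\{j\})$ grows by $2\Delta$, and sets without $j$ are not affected. A set $S\supsetneq\{j\}$ had $r(S)<r_j$ or $d(S)>d_j$, since otherwise $h(S)>h(\{j\})$. So $h(S)$ grows by at most $\Delta$, and the new value of $\Gamma_j$ exceeds $\Delta$.

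It follows that $\Pr(\Gamma_j>\Delta)\ge e^{-2\Delta/\sigma}\Pr(\Gamma_j>0)$. The events $\Gamma_j>0$ are disjoint, so $\sum_j\Pr(0<\Gamma_j\le\Delta)\le2\Delta/\sigma$. If $\Gamma_j>\Delta$, every point of $K_\Delta$ has $N(a,b)=\{j\}$ and lies in $[r_j-\Delta,r_j]\times[d_j,d_j+\Delta]$. □

The next lemma is the main estimate. It says that fluctuations near the critical set separate it from all distant competitors at once, however many there are.

**Lemma 3.** *Let $\Delta>0$, $m>0$ and $0<y\le\sigma$. Let $\mathcal E$ be the event that $y\rho_\Delta(z^*)\ge m$ and some $(a,b)\in K_\Delta$ has $|a-a^*|>2y$. Then $\Pr(\mathcal E)=O(\sqrt{\Lambda/m})$.*

**Proof.** We may assume that $m\ge200\Lambda$. Put $m'=m/e^2$.

*Step 1.* For $k\in\mathbb Z$, define

$$A_k=[ky,(k+1)y),\qquad\alpha_{jk}=\Pr(r_j\in A_{k-1}),\qquad\beta_{jk}=\Pr(r_j\in A_{k+1}).$$

By smoothness, $\alpha_{jk}\le e^2\beta_{jk}$. Call $k$ *active* if there is a number $\theta_k$ with

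$$\sum_j\omega_j^2\alpha_{jk}G_j(\theta_k)=m'.$$

This notion is deterministic. Since $\sum_{j,k}\alpha_{jk}=n$ and $m'\ge1$, at most $n$ indices are active.

Let $\mathcal E_k=\mathcal E\cap\{a^*\in A_k\}$. On this event, $\alpha_{jk}\ge e^{-2}yf_j(a^*)$, and so $\sum_j\omega_j^2\alpha_{jk}G_j(b^*)\ge m'$. The functions $G_j$ are continuous and strictly increasing. Hence, on $\mathcal E_k$, the index $k$ is active and $\theta_k\le b^*$.

*Step 2.* For active $k$, put

$$D_k=\sup_{a\in A_k,\ b}F(a,b)-\sup_{a\notin A_{k-1}\cup A_k\cup A_{k+1},\ b}F(a,b),\qquad \chi_k=\min\{2,\max\{0,D_k/\Delta\}\}.$$

The second supremum is always finite. If $|k-k'|\ge2$, then $D_k$ and $D_{k'}$ cannot both be positive. Therefore,

$$\sum_k\chi_k\le4.\tag{7}$$

Suppose that one release date $r_j$ is moved from $A_{k-1}$ to $A_{k+1}$. For $a$ outside the three intervals, $N(a,b)$ does not change. For $a\in A_k$, job $j$ is added to $N(a,b)$ if $d_j\le b$, and nothing else changes. Thus $\chi_k$ does not decrease.

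If $\mathcal E_k$ holds before the move and $d_j\le\theta_k$, then $0\le D_k<\Delta$ and $F(a^*,b^*)$ grows by $p_j$. In this case, $\chi_k$ grows by at least $\omega_j$.

*Step 3.* Define

$$Z_k=\sum_j\omega_j\mathbf 1[d_j\le\theta_k]\Big(\frac{\alpha_{jk}}{\beta_{jk}}\mathbf 1[r_j\in A_{k+1}]-\mathbf 1[r_j\in A_{k-1}]\Big),$$

$$V_k=\sum_j\omega_j^2\,\mathbf 1[d_j\le\theta_k,\ r_j\in A_{k-1}].$$

Let $\chi_k^{(j)}$ be the value of $\chi_k$ after $r_j$ is replaced by an independent copy conditioned to lie in $A_{k+1}$. Conditioning on all dates other than $r_j$, and then using Step 2, we obtain

$$\mathbb E[\chi_kZ_k]=\sum_j\omega_j\,\mathbb E\big[\mathbf 1[d_j\le\theta_k,\ r_j\in A_{k-1}]\,(\chi_k^{(j)}-\chi_k)\big]\ge\mathbb E[\mathbf 1_{\mathcal E_k}V_k].\tag{8}$$

The variable $V_k$ is a sum of independent terms in $[0,1]$ and has mean $m'$. By Chernoff's bound, $\Pr(V_k<m'/2)\le e^{-m'/8}$.

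The variable $Z_k$ is a sum of independent centered terms of absolute value at most $e^2$, and its variance is at most $(e^2+1)m'$. Bernstein's inequality [23] and a union bound over the active indices give

$$\mathbb E\max_kZ_k^+=O(\sqrt{m\Lambda}+\Lambda)=O(\sqrt{m\Lambda}).$$

Summing (8) over the active indices and using (7), we get

$$\frac{m'}2\big(\Pr(\mathcal E)-ne^{-m'/8}\big)\le4\,\mathbb E\max_kZ_k^+=O(\sqrt{m\Lambda}).$$

Since $ne^{-m'/8}\le e^{-m'/16}=O(m^{-1/2})$, the claim follows. □

The quantity $\sigma_0$ enters in the following lemma.

**Lemma 4.** *Let $m\ge1$ and $x=m\sigma_0\le\sigma$. The probability that a side of $Q_{13p}$ exceeds $4x$ is $O(\sqrt{\Lambda/m}+x/\sigma)$.*

**Proof.** The map $(r_j,d_j)\mapsto(-d_j,-r_j)$ preserves smoothness and exchanges the two sides, so it suffices to consider the width. We may assume that $m\ge5000\Lambda$. Put $\Delta=13p$. As $\sigma_0\ge p$, we have $\Delta\le x$.

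The case $|S^*|=1$ is covered by Lemma 2(b). If $|S^*|\ge2$ and $P(S^*)\le x$, then every $j\in S^*$ has $r_j-d_j\ge a^*-b^*\ge H-x$, and Lemma 2(a) applies.

It remains to consider $P(S^*)>x$. Let $J=\{j\in S^*:r_j<a^*+x\}$. Then $P(J)\ge x$. This is clear if $J=S^*$, and otherwise it follows from $H\ge h(S^*\setminus J)\ge H+x-P(J)$. Consequently,

$$\sum_{j\in J}p_j^2\ge\max\{xp_{\min},\ x^2/n\}\ge mp^2,\qquad\text{that is,}\qquad\sum_{j\in J}\omega_j^2\ge\frac m{169}.\tag{9}$$

For jobs $i,k$, possibly equal, put

$$T_{ik}=\sum_{j\notin\{i,k\}}\omega_j^2\,\mathbf 1[r_i\le r_j<r_i+x,\ d_j\le d_k].$$

Given $r_i$ and $d_k$, this is a sum of independent terms in $[0,1]$ with mean at most $ex\rho_\Delta(r_i,d_k)$. The conditional mean of $\exp(T_{ik})$ is therefore at most $\exp(2ex\rho_\Delta(r_i,d_k))$. By Markov's inequality,

$$T_{ik}\le2ex\rho_\Delta(r_i,d_k)+m/400\quad\text{for all }i,k,$$

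except with probability $n^2e^{-m/400}=O(m^{-1/2})$.

Choose $i,k$ with $(r_i,d_k)=z^*$. Then (9) gives $m/169\le2+2ex\rho_\Delta(z^*)+m/400$, and hence $x\rho_\Delta(z^*)\ge m/2000$. If the width exceeds $4x$, some point of $K_\Delta$ has $|a-a^*|>2x$. Lemma 3, with $y=x$ and $m/2000$ in place of $m$, completes the proof. □

We now treat obstacle (B) for jobs of roughly equal length. The rectangle $Q_\Delta$ depends on the dates of job $c$, so we compare it with the rectangle of the instance without $c$.

**Lemma 5.** *Let $0<\ell\le p$, $m\ge1$ and $0<4x\le\sigma$. The probability that both sides of $Q_{13p}$ are at most $4x$ and (B) holds for a job $c$ with $\ell/2<p_c\le\ell$ is $O(\Lambda\sqrt{\Lambda/m}+mx/\sigma)$.*

**Proof.** Write $\rho=\rho_{13\ell}$ and $N_\ell=\{c:\ell/2<p_c\le\ell\}$. Call a rectangle *small* if both its sides are at most $4x$ and its width times the maximum of $\rho$ on it is at most $100m$. A rectangle contained in a small rectangle is small.

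*Step 1.* Suppose that the sides of $Q_{13p}$ are at most $4x$, but $Q_{13\ell}\subseteq Q_{13p}$ is not small. Let $u\le\sigma$ be the width of $Q_{13\ell}$. By (6), $u\rho(z^*)>100m/e^2$.

Choose an integer $i\ge0$ such that $y=2^{-i}\sigma$ lies in $(u/12,u/6]$. Then $y\rho(z^*)>m$, and some point of $K_{13\ell}$ has $|a-a^*|>u/3\ge2y$. By (6), we also have $y>\sigma/n$, so only $O(\Lambda)$ values of $i$ can occur. By Lemma 3, this situation has probability $O(\Lambda\sqrt{\Lambda/m})$.

*Step 2.* For $c\in N_\ell$, let $F^c$, $H^c$ and $Q^c$ be the function $F$, its maximum and the rectangle $Q_{7\ell}$ of the instance without job $c$. They are independent of $(r_c,d_c)$. We have $F^c\le F$ everywhere, and $F^c(a,b)\ge F(a,b)-\ell$ whenever $N(a,b)$ contains a job other than $c$.

Suppose that $Q_{13\ell}$ is small and that (B) holds for $c,S,S'$. Since $c\notin S'$, we have $H\ge H^c\ge h(S')>H-6\ell$. Hence $Q^c\subseteq Q_{13\ell}$, and $Q^c$ is small.

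At both points $(r(S),d(S))$ and $(r(S'),d(S'))$, the set $N(a,b)$ contains $S'$, so that $F^c>H-7\ell\ge H^c-7\ell$. Both points thus lie in $Q^c$. As $r(S)\le r_c<r(S')$ and $d(S')<d_c\le d(S)$, it follows that $(r_c,d_c)\in Q^c$.

The probability of this situation is therefore at most $\mathbb E\sum_{c\in N_\ell}\pi_c$, where

$$\pi_c=\mathbf 1[Q^c\text{ is small}]\iint_{Q^c}f_c(a)g_c(b)\,da\,db.$$

*Step 3.* We bound $\sum_c\pi_c$ for each outcome separately. At most one job has $S^*=\{c\}$, and for it $\pi_c\le4x/\sigma$ by (5). For every other job, $F^c(z^*)\ge H-\ell$, so that $z^*\in Q^c$. Smoothness, (5) and the definition of a small rectangle give

$$\pi_c\le e^2f_c(a^*)\,\frac{G_c(b^*)}{\sigma}\cdot\frac{100m}{\rho(z^*)}\cdot4x.$$

Each $c\in N_\ell$ has $\omega_c>1/26$, and therefore $\sum_{c\in N_\ell}f_c(a^*)G_c(b^*)\le26^2\rho(z^*)$. Thus $\sum_c\pi_c=O(mx/\sigma)$. □

**Theorem 1.** *For every $\sigma$-smooth instance of problem $1|r_j|L_{\max}$, with probability at least*

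$$1-O\Big(\Big(\frac{\sigma_0\ln^7n}{\sigma}\Big)^{1/5}\Big),$$

*we have $\mu^*=\max_S\nu(S)=H$, and Algorithm 1 constructs an optimal schedule in $O(n\log n)$ time. If $p_{\min}\ge1$, the same holds after all dates are rounded up to integers.*

**Proof.** Put $\varepsilon=(\sigma_0\Lambda^7/\sigma)^{1/5}$, and assume without loss of generality that $\varepsilon\le1/2$. By Lemma 1 and (2), it suffices to show that an obstacle occurs with probability $O(\varepsilon)$.

Let $x=\sigma_0\Lambda/\varepsilon^2$. Then $x\ge p$ and $x/\sigma=\varepsilon^3/\Lambda^6\le1/8$. By Lemma 4, both sides of $Q_{13p}$ are at most $4x$, except with probability $O(\varepsilon)$. We restrict attention to this event.

Suppose that (A) holds. The points $(r(S),d(S))$ and $(r(S'),d(S'))$ lie in $Q_{13p}$. Hence every $j\in S\cup S'$ satisfies

$$r_j-d_j\ge r(S')-d(S)-4x\ge H-6x.$$

There are at least two such jobs. By Lemma 2(a), this has probability $O(\varepsilon)$.

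Next, consider (B) for jobs with $p_c>p/n^5$. These jobs fall into $O(\Lambda)$ classes $\ell/2<p_c\le\ell$ with $\ell=p,p/2,p/4,\ldots$. By Lemma 5 with $m=\Lambda^5/\varepsilon^2$, each class contributes $O(\varepsilon/\Lambda)$.

Finally, suppose that (B) holds with $p_c\le p/n^5$. Then there are jobs $i\ne i'$ and $k,k'$ for which $F(r_i,d_k)$ and $F(r_{i'},d_{k'})$ are finite and differ by less than $6p/n^5$. Fix these four indices and all dates except $r_i$. The other release dates divide the line into $n$ intervals. On each interval where the difference is finite, it equals $r_i$ plus a constant. By (5), the total probability is at most $n^4\cdot n\cdot12p/(n^5\sigma)=O(\varepsilon)$. □

**Corollary 1.** *Let the processing times be fixed, and let the dates be independent normal variables with arbitrary means and standard deviations at least $s$. Then the conclusion of Theorem 1 holds with probability at least $1-O\big((\sigma_0\ln^{15/2}n/s)^{1/5}+1/n\big)$.*

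**Proof.** Put $T=2\sqrt\Lambda$. Beyond $T$ standard deviations from the mean, replace the logarithm of each density by its tangent, and normalize. The new density is $(s/T)$-smooth. Its total variation distance from the old one is $O(e^{-T^2/2})=O(n^{-2})$. We sum this error over the $2n$ dates and apply Theorem 1. □

## 4. Hardness for Smaller Perturbations

The classical reduction from 3-Partition separates the groups by single jobs with tight time windows. Noise destroys such separators. We replace each of them by a *wall* of many unit jobs. Although each date moves by about $\sigma$, the ends of a wall move only by about $\sqrt\sigma$.

**Theorem 2.** *For every $\eta>0$, there is a family of instances with processing times in $\{1,\ldots,n\}$, whose dates are perturbed by independent Laplace noise of scale*

$$\sigma\ge n^{-\eta}\max\{p_{\max}^2/p_{\min},\ p_{\max}\sqrt n\},\tag{10}$$

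*with the following properties.*

*(a) On an infinite subfamily, $\mu^*>H$ with probability tending to 1.*

*(b) Unless NP = RP, no randomized polynomial algorithm finds a schedule with $L_{\max}\le\mu^*+1$ with probability at least $1/n$ for every member of the family.*

In (b), the probability is over the noise and the algorithm, which may read any polynomial number of digits of the dates.

**Proof.** Let positive integers $s_1,\ldots,s_{3k}\le B$ with sum $kB$ be given in unary. It is NP-complete to decide whether they can be divided into $k$ groups of sum $B$ [22].

*Step 1: the construction.* Fix an integer $\kappa\ge\max\{2,3/\eta\}$, and put

$$q=\max\{k,B,48\},\quad z=q^\kappa,\quad\sigma=z^2,\quad w=q\sigma,\quad\delta=qz,\quad U=6\delta,$$

$$t_0=\sigma(1+\ln(q/2)),\qquad T_i=i(2w+UB),\quad i=0,\ldots,k.$$

Each of $\sigma$, $t_0$, $3\delta$ and $UB$ is at most $w/8$. For each $i=0,\ldots,k$, wall $i$ consists of $w$ front jobs and $w$ rear jobs. In addition, there is one *item* for each number $s_j$. Before the perturbation, the data are as follows.

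| Job | Processing time | Release date | Due date |
|---|---|---|---|
| front job of wall $i$ | $1$ | $T_i+t_0$ | $T_i+3w/2$ |
| rear job of wall $i$ | $1$ | $T_i+w/2$ | $T_i+2w-t_0$ |
| item $j$ | $Us_j$ | $T_0+w$ | $T_k+w$ |

We have $w\le n\le5q^2z^2$, $p_{\min}=1$ and $p\le6q^2z\le n$. Both $p^2$ and $p\sqrt n$ are at most $36q^4\sigma$, while $n^\eta\ge q^6$. This gives (10).

*Step 2: the noise.* Let $X_i(t)$ count the front jobs of wall $i$ with $r_j\le T_i+t$. Let $X_i'(t)$ count its rear jobs with $d_j\ge T_i+2w-t$. Both counts are binomial with $w$ trials. For $t\le t_0$, their mean is

$$\frac w2e^{(t-t_0)/\sigma}=\sigma e^{t/\sigma-1}\ge t,$$

with equality at $t=\sigma$. For $t\ge t_0$, the mean is at least $w/2$.

Note that $\delta^2/w=q$. By the tail of the Laplace law, Hoeffding's inequality and a union bound, the following statements hold for all $i$ with probability $1-q^{O(\kappa)}e^{-q/8}$:

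(i) no date moves by more than $w/8$;

(ii) $X_i(t),X_i'(t)>t-\delta$ for all integers $t\in[0,w/4]$;

(iii) $X_i(\sigma),X_i'(\sigma)\le\sigma+\delta$.

Assume from now on that they hold. By (i), $X_i(t)=X_i'(t)=w$ for $t\ge w/4$. Together with (ii), this gives

$$X_i(\delta+u-1)\ge u,\qquad X_i'(\delta+u-1)\ge u,\qquad u=1,\ldots,w.\tag{11}$$

*Step 3: a partition gives $\mu^*\le2\delta$.* Process wall $i$ without idle time in $[T_i+\delta,T_i+2w+\delta]$. Take first the front jobs in order of release dates, and then the rear jobs in order of due dates.

By (11), no front job starts before its release date. By (i), the front jobs meet their due dates and the rear jobs are released in time. The $u$-th rear job from the end finishes at $T_i+2w+\delta-(u-1)$. By (11), its lateness is at most $2\delta$.

Between the walls there remain $k$ gaps of length $UB$. By (i), they lie inside the time windows of all items. If a partition exists, its groups fill the gaps, so $\mu^*\le2\delta$. With preemption the gaps can always be filled, so $H\le2\delta$ in any case.

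*Step 4: a schedule with $L_{\max}\le3\delta$ gives a partition.* In such a schedule, consider the interval

$$I_i=[T_i+\sigma,\ T_i+2w-\sigma+3\delta].$$

By (i) and (iii), at most $\sigma+\delta$ jobs of wall $i$ start before $I_i$, and at most $\sigma+\delta$ finish after it. So at most $5\delta<U$ time units of $I_i$ are left for other jobs, and no item lies inside $I_i$. Items have length at most $w/8$, so no item meets $[T_i+3w/4,T_i+5w/4]$.

Every item starts no earlier than $T_0+7w/8$ and finishes by $T_k+5w/4$. It therefore lies between $T_i+w$ and $T_{i+1}+w$ for some $i\in\{0,\ldots,k-1\}$. We assign it to group $i$.

The smallest interval containing $I_i$ and $I_{i+1}$ has length $4w+UB-2\sigma+3\delta$. By (i) and (iii), it contains all but at most $\sigma+\delta$ jobs of each of the two walls. The items of group $i$ thus have total length at most $UB+5\delta<U(B+1)$. All $k$ groups have sum at most $B$, and hence exactly $B$.

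*Step 5: conclusion.* If no partition exists, Steps 3 and 4 give $H\le2\delta<3\delta<\mu^*$. This proves (a).

Suppose that an algorithm as in (b) exists. The instance has polynomial size, and the required digits of its dates can be sampled in polynomial time with exponentially small error in total variation. If a partition exists and $q$ is large, then with probability at least $1/(2n)$ the algorithm returns a schedule from which Step 4 extracts a partition. We repeat this $O(n)$ times and accept only a verified partition. This places 3-Partition in RP. □

## 5. Uniformly Generated Instances

Uniform distributions are not smooth at the ends of their ranges, so they need a separate argument. Lemma 1 again reduces the task to excluding obstacles.

**Theorem 3.** *Fix $\gamma\in(0,1]$. Let the processing times be fixed with $P(N)\ge\gamma np_{\max}$. Let all dates be independent, with $r_j$ uniform on $[0,R]$ and $d_j$ uniform on $[0,D]$, where $\gamma\le R/D\le1/\gamma$. Then the conclusion of Theorem 1 holds with probability $1-O(n^{-1/4})$, where the constant depends only on $\gamma$.*

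**Proof.** All constants below depend only on $\gamma$, and $n$ is large. Scale time so that $p=1$. Write $P=P(N)\in[\gamma n,n]$ and $M=P-R-D$.

The points $(u_j,v_j)=(1-r_j/R,\ d_j/D)$ are independent and uniform in the unit square. Now add $R$ to all due dates, which does not affect obstacles. Then $Y_j=r_j-d_j=-Ru_j-Dv_j$, and

$$h(S)=P(S)-Ru-Dv,\qquad\text{where }u=\max_{j\in S}u_j,\ \ v=\max_{j\in S}v_j.$$

Let $W(u,v)$ be the total processing time of the jobs in $[0,u]\times[0,v]$. We apply the inequalities of Hoeffding and Chernoff on a grid of mesh $1/n$ and use monotonicity. With probability $1-O(1/n)$, we get for all $u,v$

$$W(u,v)\le Puv+n^{0.55},\qquad P-W(u,v)\ge(1-\gamma/8)P(1-uv)-n^{0.1},\tag{12}$$

and the square $[0,n^{-0.45}]^2$ contains a job. This job and the set $N$ show that

$$H\ge\max\{M,\ -(R+D)n^{-0.45}\}.\tag{13}$$

Call $S$ *nearly critical* if $h(S)>H-6$. For such a set, (12) gives

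$$H-6<Muv-Ru(1-v)-Dv(1-u)+n^{0.55}.$$

If $R+D\le P/2$, this and (13) imply $1-uv=O(n^{-0.45})$. Otherwise $R,D=\Omega(n)$, and they imply $u(1-v)+v(1-u)=O(n^{-0.45})$. So each nearly critical set is of one of two types. It is *light* if $u,v=O(n^{-0.45})$, which occurs only when $R=\Omega(n)$. It is *heavy* if $s=(1-u)+(1-v)=O(n^{-0.45})$.

Suppose that $S$ is heavy. Then $h(S)\le M+(R+D)s$, and (13) yields $R+D\le(1+o(1))P$. Hence $\max\{R,D\}\le(1-\gamma/2+o(1))P$. Since $1-uv=(1-o(1))s$, the second inequality in (12) gives

$$M-6\le H-6<h(S)\le M+\max\{R,D\}\,s-(P-W(u,v))\le M-\Omega(n)s+n^{0.1}.$$

It follows that

$$s=O(n^{-0.9}),\qquad H=M+O(n^{0.1}),\qquad P(S)=h(S)+Ru+Dv\ge P-O(n^{0.1}).\tag{14}$$

All light sets lie in a fixed square $\mathcal C$ of side $O(n^{-0.45})$ at the origin. With probability $1-O(1/n)$, this square contains $O(n^{0.1})$ jobs. Then every job of a light set satisfies $H-O(n^{0.1})\le Y_j<H$.

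For $R=\Omega(n)$, a given job lies in $\mathcal C$ and has $Y_j$ in a given interval of length $O(n^{0.1})$ with probability $O(n^{-1.35})$. We can therefore exclude three events.

- Two different jobs belong to light sets. The probability is $O(n^2\cdot n^{-0.9}\cdot n^{-1.35})=O(n^{-1/4})$.
- There are both a light and a heavy set. By (14), some job in $\mathcal C$ then has $Y_j=M+O(n^{0.1})$. The probability is $O(n^{-0.35})$.
- Some job has $u_j,v_j\ge1-O(n^{-0.9})$, with the constant from (14). The probability is $O(n^{-0.8})$.

If a light set exists, it is now the only nearly critical set, whereas an obstacle needs two. Otherwise, all nearly critical sets are heavy. By (14), any two of them intersect, which excludes (A). Obstacle (B) would require a job as in the third event. Lemma 1 completes the proof. □

Uniformly distributed processing times satisfy $P(N)\ge np_{\max}/3$, except with exponentially small probability. Theorem 3 therefore applies to test instances of the type used in [4], with independent uniform integer data and heads and tails from the same range. It also applies to uniform points on the part of the cube surface considered in [6]. Such a point is a rescaled uniform point of the solid box, and rescaling does not change the problem.

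In the other generator described in [6], the difference $d_j-r_j$ is the same for all jobs. No job is then ever blocked, and the proof of Lemma 1 shows that Algorithm 1 always attains $H$. The large search trees reported for these instances are thus a property of that particular enumeration scheme.

## 6. Conclusions

For problem $1|r_j|L_{\max}$, independent Laplace or Gaussian noise on all dates removes the duality gap with high probability once its scale exceeds $\sigma_0$ by a sufficient polylogarithmic factor. An optimal schedule is then found in $O(n\log n)$ time, and the equality $L_{\max}=H$ certifies it. If the noise is smaller than $\sigma_0$ by a factor $n^\eta$, the problem can remain intractable. Every instance with a gap contains one of two explicit obstacles, and these are also rare among large uniform test instances.

Our results are asymptotic, and we have not optimized the exponent $1/5$ or the power of the logarithm. They bound the probability that enumeration is needed, but not the expected time of that enumeration. It remains open whether similar results hold when only the release dates are perturbed, when there are precedence constraints, or for the general penalty problem $1|r_j|\varphi_{\max}$.
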